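\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of the Error Bounds in Distributionally Robust\\ Active Learning for Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process regression (GPR) is often trained on a few expensive labels and then used under a test distribution that is only partly known.
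For this setting, \citet{takeno} gave two active learning algorithms and bounded their worst-case expected squared error.
On continuous domains, their proof needs Lipschitz constants for the target function, the posterior mean, and the posterior standard deviation, with separate arguments under the Bayesian and frequentist assumptions.
This paper gives one short, self-contained proof for both assumptions.
It combines an orthogonal projection, a scalar tail bound, and a union bound over nested cubes, and it never estimates the size or slope of the posterior mean.
We recover the convergence guarantees for both algorithms with the same leading constants and with explicit remainders.
\end{abstract}

\section{Introduction}

Active learning (AL) chooses which inputs to label so that a small labeling budget yields an accurate model \citep{settles}.
Gaussian process regression (GPR) \citep{rasmussen} suits this task because its posterior variance can be computed before any label is seen.

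The accuracy that matters depends on the test distribution, which may be uncertain.
Distributionally robust AL (DRAL) therefore targets the largest expected error over a set of candidate distributions \citep{frogner}.
\citet{takeno} proposed a randomized and a greedy DRAL algorithm for GPR.
Their main result is that, after $T$ labels and with probability at least $1-\delta$, the worst-case expected squared error on a continuous domain is $\cO(\log(T/\delta)\gamma_T/T)$, where $\gamma_T$ is the maximum information gain.
On a finite domain $\cX$, the logarithm becomes $\log(|\cX|/\delta)$.
The result holds both when the target $f$ is a GP sample path (the Bayesian assumption) and when it lies in a reproducing kernel Hilbert space (RKHS; the frequentist assumption).

Most of their proof is spent extending a confidence interval from a grid to the whole domain.
The obstacle is the Lipschitz constant of the posterior mean, which depends on the random labels.
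They bound it by a self-normalized inequality for a derivative kernel in the frequentist case, and by a Gaussian comparison inequality for derivative processes in the Bayesian case.

This paper removes that step.
The difference between the prediction errors at two inputs is a linear combination of function values and noises, just as the error at one input is.
It therefore obeys the same confidence interval, and the width of that interval is controlled by the prior kernel alone.
Summing these intervals over successively finer cubes reaches every point of the domain.

The contributions are the following:
\begin{enumerate}
\item We bound the error by the posterior variance with one argument for both assumptions (Lemma~\ref{lem:continuous}). It replaces Appendices A.1--A.4 of \citet{takeno} and the results cited there.
\item We prove their Theorems 4.1 and 4.2 and Corollary 4.3 in full, under the same numbers. No concentration result beyond Markov's inequality and the Chernoff bound is used.
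\end{enumerate}
Summing over scales is the classical chaining method, and our variance bounds only streamline the original ones.
Section~\ref{sec:related} credits these ingredients and compares the proof with the other available routes.

\section{Background}
\label{sec:background}

We first fix the model and the assumptions.

\subsection{GPR Model}

Let $\cX\subset\RR^d$ be compact, let $k$ be a positive semidefinite kernel with $k(x,x)\le1$, and let $\sigma^2>0$.
Given inputs $x_1,\dots,x_t\in\cX$ and labels $y_i=f(x_i)+\epsilon_i$, the posterior mean and variance are
\begin{equation*}
\mu_t(x)=\boldsymbol k_t(x)^\top A_t^{-1}\boldsymbol y_t,
\qquad
\sigma_t^2(x)=k(x,x)-\boldsymbol k_t(x)^\top A_t^{-1}\boldsymbol k_t(x),
\end{equation*}
where $\boldsymbol k_t(x)=(k(x,x_i))_{i\le t}$, $\boldsymbol y_t=(y_i)_{i\le t}$, and $A_t=(k(x_i,x_j))_{i,j\le t}+\sigma^2I_t$.
In the GP model, $\sigma_t(x)$ is the $L^2$ distance from $f(x)$ to the span of $y_1,\dots,y_t$.
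Hence $0\le\sigma_t^2\le\sigma_{t-1}^2\le1$.

\paragraph{Maximum Information Gain:}
Following \citet{srinivas}, set
\begin{equation*}
\gamma_T=\sup_{x_1,\dots,x_T\in\cX}\tfrac12\log\det(\sigma^{-2}A_T),
\qquad
C_1=\frac{2}{\log(1+\sigma^{-2})}.
\end{equation*}
The quantity under the supremum is the mutual information between $f$ and the labels in the GP model. Inputs may repeat.

\paragraph{Kernel Metric:}
We write $\rho(x,z)=\bigl(k(x,x)-2k(x,z)+k(z,z)\bigr)^{1/2}$.
This is the distance between $k(x,\cdot)$ and $k(z,\cdot)$ in the RKHS $\cH_k$.

\subsection{Regularity Assumptions}

The assumptions are those of \citet{takeno}.
In each pair, the second is needed only for continuous domains, for which we take $\cX\subset[0,r]^d$.

\subsubsection{Bayesian Assumption}

\begin{assumption}\label{as:B}
We have $f\sim\mathcal{GP}(0,k)$, and the $\epsilon_i$ are i.i.d.\ $\cN(0,\sigma^2)$ and independent of $f$.
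\end{assumption}

\begin{assumption}\label{as:Bc}
The sample paths are differentiable, and for some $a,b>0$,
$\Pr(\sup_x|\partial_jf(x)|>M)\le a\exp(-M^2/b^2)$ for all $M>0$ and $j\le d$.
\end{assumption}

\subsubsection{Frequentist Assumption}

\begin{assumption}\label{as:F}
We have $\|f\|_{\cH_k}\le B$, and the $\epsilon_i$ are independent with $\EE[\exp(\eta\epsilon_i)]\le\exp(\eta^2R^2/2)$ for all $\eta\in\RR$.
\end{assumption}

\begin{assumption}\label{as:Fc}
The kernel is twice differentiable, and $|\partial_{u_j}\partial_{v_j}k(u,v)|\le L_k^2$ at $u=v=x$, for all $x$ and $j\le d$.
\end{assumption}

\citet{takeno} convert these derivative bounds into Lipschitz constants.
This presupposes that the bounds hold on the segments joining points of $\cX$, as is automatic for convex $\cX$, and we read them in the same way.
We use Assumptions~\ref{as:Bc} and \ref{as:Fc} only through the following consequence, which does not involve the data:

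\begin{lemma}\label{lem:metric}
Under Assumptions~\ref{as:B} and \ref{as:Bc}, or Assumptions~\ref{as:F} and \ref{as:Fc}, there is a constant $L$ such that
\begin{equation}\label{eq:smooth}
f\text{ is continuous}\quad\text{and}\quad\rho(x,z)\le L\|x-z\|_1\ \text{ for all }x,z\in\cX.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:background}, together with a remark on nonconvex domains.

\section{Problem Statement and Its Property}
\label{sec:problem}

We now define the error and reduce it to the posterior variance.

\subsection{Problem Statement}

Let $\cP$ be a set of probability distributions on $\cX$.
The worst-case expected squared error and the worst-case expected variance are
\begin{equation*}
E_T=\max_{p\in\cP}\EE_{x\sim p}\bigl[\Delta(x)^2\bigr],
\qquad
V_t=\max_{p\in\cP}\EE_{x\sim p}\bigl[\sigma_t^2(x)\bigr],
\qquad\text{where }\Delta=f-\mu_T.
\end{equation*}
As in \citet{takeno}, the maxima are assumed to be attained.

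\subsection{High Probability Bound of Error}

In this subsection, $x_1,\dots,x_T$ are fixed.
By conditioning, Lemmas~\ref{lem:finite} and \ref{lem:continuous} below also hold for random inputs that are independent of $f$ and the noises.

A \emph{linear form} is a finite sum $Z=\sum_lu_lf(z_l)+\sum_{i\le T}w_i\epsilon_i$ with deterministic coefficients and points $z_l\in\cX$.
Define a seminorm on the coefficients by
\begin{equation*}
\|Z\|^2=\sum_{l,m}u_lu_mk(z_l,z_m)+\sigma^2\sum_{i\le T}w_i^2.
\end{equation*}
This is the variance that the GP model assigns to $Z$, and it is defined whether or not that model is true.
The labels $y_i$ are linear forms, and hence so is $\Delta(x)$.
We need two facts about such forms.

\begin{lemma}[Projection]\label{lem:projection}
For all $x,z\in\cX$, we have $\|\Delta(x)\|=\sigma_T(x)$ and $\|\Delta(x)-\Delta(z)\|\le\rho(x,z)$.
\end{lemma}

\begin{lemma}[Tail bound]\label{lem:tail}
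For every linear form $Z$ and $q\in(0,1)$, we have $\Pr\bigl(|Z|>\beta(q)^{1/2}\|Z\|\bigr)\le q$, where
\begin{equation*}
\beta(q)=
\begin{cases}
2\log(1/q)&\text{under Assumption~\ref{as:B}},\\[2pt]
\bigl(B+\frac R\sigma\sqrt{2\log(2/q)}\bigr)^2&\text{under Assumption~\ref{as:F}}.
\end{cases}
\end{equation*}
\end{lemma}

From here on, the two settings need not be distinguished.
On a finite domain, a union bound over the forms $\Delta(x)$ gives $\Delta^2\le\beta(\delta/|\cX|)\,\sigma_T^2$ everywhere with probability at least $1-\delta$.
Integrating against each $p\in\cP$ proves the following:

\begin{lemma}\label{lem:finite}
Let $\cX$ be finite, let Assumption~\ref{as:B} or \ref{as:F} hold, and let $\delta\in(0,1)$.
With probability at least $1-\delta$, we have $E_T\le\beta(\delta/|\cX|)\,V_T$.
\end{lemma}

On a continuous domain, we include the differences $\Delta(x)-\Delta(z)$ in the union bound:

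\begin{lemma}\label{lem:continuous}
Let $\cX\subset[0,r]^d$, let Assumption~\ref{as:B} or \ref{as:F} hold, and assume \eqref{eq:smooth}.
For $\delta\in(0,1)$, put $n=\max\{2,\lceil Tdr\rceil\}$ and $q=\delta/(2n^d)$.
With probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
|\Delta(x)|\le\beta(q)^{1/2}\Bigl(\sigma_T(x)+\frac{7L}{T}\Bigr)\quad\text{for all }x\in\cX,
\end{equation}
and consequently $E_T\le\beta(q)\,(2V_T+98L^2/T^2)$.
\end{lemma}

Appendix~\ref{app:problem} proves Lemmas~\ref{lem:projection}, \ref{lem:tail}, and \ref{lem:continuous}.
Once $Tdr\ge1$, we have $n\le Tdr+1$, so $\beta(q)$ is at most the parameter $\beta_{\delta,T}$ in Lemmas 3.4 and 3.5 of \citet{takeno}.
The remainder is $\cO(\log(T/\delta)/T^2)$ in both settings, so the $\gamma_T/T^2$ term of their frequentist bound disappears.

\section{Methods and Analysis}
\label{sec:methods}

It remains to bound $V_T$ for the two algorithms of \citet{takeno}.

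\subsection{Algorithms}

At step $t$, both algorithms compute $p_t\in\argmax_{p\in\cP}\EE_{x\sim p}[\sigma_{t-1}^2(x)]$.
The randomized algorithm draws
\begin{equation}\label{eq:random}
x_t\sim p_t.
\end{equation}
The greedy algorithm takes
\begin{equation}\label{eq:greedy}
x_t\in\argmin_{x\in\cX:\ \sigma_{t-1}^2(x)\ge V_{t-1}}\EE_{z\sim p_t}\bigl[\sigma_t^2(z\mid x)\bigr],
\end{equation}
where $\sigma_t^2(\cdot\mid x)$ is the posterior variance that results from choosing $x_t=x$.
Neither rule reads a label, so the inputs are independent of $f$ and the noises.

\subsection{Analysis}

The variance bounds need no assumption on $f$ or the noises:

\begin{theorem}\label{th:random}
For any $\delta\in(0,1)$, rule \eqref{eq:random} satisfies, with probability at least $1-\delta$,
\begin{equation*}
V_T\le\frac{2C_1\gamma_T+2\log(1/\delta)}{T}.
\end{equation*}
\end{theorem}

\begin{theorem}\label{th:greedy}
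Rule \eqref{eq:greedy} satisfies $V_T\le C_1\gamma_T/T$.
\end{theorem}

Both are proved in Appendix~\ref{app:methods}.
Together with Section~\ref{sec:problem}, they give the main result:

\begin{corollary}\label{cor:main}
Fix $\delta\in(0,1)$.
Let $G_T=2C_1\gamma_T+2\log(2/\delta)$ for rule \eqref{eq:random} and $G_T=C_1\gamma_T$ for rule \eqref{eq:greedy}.
For each $T\ge1$, each of the following holds with probability at least $1-\delta$:
\begin{enumerate}
\item If $\cX$ is finite and Assumption~\ref{as:B} or \ref{as:F} holds, then
\begin{equation*}
E_T\le\beta\Bigl(\frac{\delta}{2|\cX|}\Bigr)\frac{G_T}{T}
=\cO\Bigl(\frac{\log(|\cX|/\delta)\,\gamma_T}{T}\Bigr).
\end{equation*}
\item If Assumptions~\ref{as:B} and \ref{as:Bc}, or Assumptions~\ref{as:F} and \ref{as:Fc}, hold, then, with $n=\max\{2,\lceil Tdr\rceil\}$,
\begin{equation*}
E_T\le\beta\Bigl(\frac{\delta}{4n^d}\Bigr)\Bigl(\frac{2G_T}{T}+\frac{98L^2}{T^2}\Bigr)
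=\cO\Bigl(\frac{\log(T/\delta)\,\gamma_T}{T}\Bigr).
\end{equation*}
\end{enumerate}
\end{corollary}

\begin{proof}
By the two theorems, $V_T\le G_T/T$ with probability at least $1-\delta/2$.
Apply Lemma~\ref{lem:finite}, or Lemmas~\ref{lem:metric} and \ref{lem:continuous}, with $\delta/2$ in place of $\delta$.
The orders follow from $\gamma_T\ge\gamma_1>0$, unless $k$ vanishes on $\cX$, in which case $E_T=0$.
\end{proof}

\paragraph{Dependence on $\delta$:}
For rule \eqref{eq:random}, the $\cO$ notation absorbs the term $\log(2/\delta)$ of $G_T$ because $\delta$ is fixed, as it does in \citet{takeno}.
No proof can do this uniformly in $\delta$.
To see why, take the Bayesian setting with $\cX=[0,1]$, $k(x,z)=xz$, and $\sigma=1$, and let $\cP$ contain only the uniform distribution on $\{0,1\}$.
With probability $2^{-T}$ all inputs equal $0$, and then $E_T=f(1)^2/2$.
Thus $\Pr(E_T\ge T/2)>e^{-2T}$ for large $T$.
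However, $\gamma_T=\frac12\log(1+T)$, so $\log(T/\delta)\gamma_T/T=\cO(\log T)$ at $\delta=e^{-2T}$.
The explicit inequalities in Corollary~\ref{cor:main} hold for all $\delta$ and $T$.

\paragraph{Rougher Kernels:}
Suppose only that $f$ is continuous and $\rho(x,z)\le L\|x-z\|_1^\alpha$ for some $\alpha\in(0,1]$.
Take $n$ to be the least integer with $n^\alpha\ge\max\{2,T(dr)^\alpha\}$.
Then \eqref{eq:cell} in Appendix~\ref{app:problem} still holds, and the rest of the proof is unchanged.
Hence the second rate also holds for Mat\'ern kernels of every smoothness $\nu>0$.

\section{Related Work}
\label{sec:related}

The algorithms and the convergence rates are due to \citet{takeno}.
Table~\ref{tab:compare} lists the tools behind their proof and what replaces each of them here.
The form of Slepian's inequality quoted as their Lemma A.1 has no hypothesis on the variances, and it fails for a one-point index set.
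Our proof shows that their main result does not depend on it.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.23\linewidth}p{0.42\linewidth}p{0.25\linewidth}}
\toprule
Step&\citet{takeno}&This paper\\
\midrule
Pointwise intervals&\citet{srinivas}; \citet{vakili}&Lemmas~\ref{lem:projection} and \ref{lem:tail}\\
Slope of $\mu_T$, frequentist&Ridge regression, a derivative kernel, and the self-normalized bound of \citet{abbasi}&Not needed\\
Slope of $\mu_T$, Bayesian&Derivative GPs and Slepian's inequality&Not needed\\
Slope of $\sigma_T$&\citet{kusakawa}, for three kernel families&Triangle inequality\\
Passage to all of $\cX$&One grid argument for each setting&One union bound\\
Randomized rule&Concentration lemma of \citet{kirschner}&Markov's inequality\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

Other uniform error bounds could replace parts of the original proof.
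\citet{lederer} treat the Bayesian setting, while \citet{vakili} and \citet{teutsch} treat the frequentist setting, the latter for H\"older kernels.
Each uses a single grid and so needs a second kind of estimate for what happens between grid points: a bound on the label-dependent slope of $\mu_T$, on its RKHS norm, or on its noise component.
These estimates grow with $T$ and must be offset by a finer grid.
The Bayesian route also needs a Lipschitz constant for the sample path.
In our proof, the pointwise interval itself covers the gaps, in both settings.

Chaining goes back to Kolmogorov and \citet{dudley}.
The closest earlier use is by \citet{contal}, who chain the centered GP posterior along a tree and note that the posterior metric is dominated by the prior one.
\citet{wang} apply the entropy integral to noise-free kriging errors, and \citet{flynn} use chaining to handle GP priors with H\"older kernels in reinforcement learning.
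These analyses concern Gaussian sample paths.
Our addition is to work with linear forms, so that the same argument covers RKHS functions with sub-Gaussian noise.
We also subdivide in base $n\approx Tdr$, which reduces the chain to one numerical series and reproduces the constants of \citet{takeno}.

The remaining ingredients are known.
For $Z=\Delta(x)$, the frequentist part of Lemma~\ref{lem:tail} is Theorem 1 of \citet{vakili}, and we use their split into a function term and a noise term.
\citet{kanagawa} survey the underlying correspondence between GP variances and RKHS norms.
The inequality $|\sigma_T(x)-\sigma_T(z)|\le\rho(x,z)$, which follows from Lemma~\ref{lem:projection}, appears in \citet{curi}.
In Appendix~\ref{app:methods}, the determinant bound is from \citet{srinivas}, the comparison of $V_T$ with its earlier values is from \citet{takeno}, and the exponential moment is the usual martingale form of the Chernoff method.

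\section{Conclusion}

We gave a self-contained proof of the DRAL error bounds of \citet{takeno} for both algorithms, both assumptions, and both finite and continuous domains.
The simplification comes from applying the pointwise confidence interval to differences of the prediction error.

\paragraph{Limitation and Future Work:}
The rates are unchanged, and their optimality is not addressed.
We bypass the Lipschitz bounds for $\mu_T$ rather than reprove them.
The frequentist tail bound requires inputs chosen without the labels, so it does not extend to label-dependent rules.
Finally, Theorem~\ref{th:greedy} still uses the constraint in \eqref{eq:greedy}, and our argument says nothing about the unconstrained greedy rule.

\appendix

\section{Proof for Section~\ref{sec:background}}
\label{app:background}

\subsection{Proof of Lemma~\ref{lem:metric}}

In the Bayesian case, $f$ is differentiable and hence continuous.
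We may assume $a\ge1$; put $M=b\sqrt{\log(2ad)}$.
With probability at least $1/2$, all partial derivatives are bounded by $M$, and then $|f(x)-f(z)|\le M\|x-z\|_1$.
If $\rho(x,z)>0$, the variable $f(x)-f(z)\sim\cN(0,\rho(x,z)^2)$ has density at most $1/(2\rho(x,z))$.
Therefore $1/2\le M\|x-z\|_1/\rho(x,z)$, and $L=2M$ works.

The frequentist case is standard \citep[cf.][]{freitas}.
Taylor's formula gives $\rho(x,x+h)^2=h^\top Hh+o(\|h\|_1^2)$, where $H_{ij}=\partial_{u_i}\partial_{v_j}k(x,x)$.
Thus $H$ is positive semidefinite with diagonal entries at most $L_k^2$, so $|H_{ij}|\le L_k^2$ and $\rho(x,x+h)\le(L_k+o(1))\|h\|_1$.
By the triangle inequality, $s\mapsto\rho(x,x+s(z-x))$ is continuous on $[0,1]$ with upper derivative at most $L_k\|z-x\|_1$.
Hence $L=L_k$ works.
Finally, $|f(x)-f(z)|\le B\rho(x,z)$ by the reproducing property. \qed

\paragraph{Nonconvex Domains:}
The convention about segments can be dropped for any compact $\cX$ if, on a neighborhood of $\cX$, the sample paths are $C^1$ (Bayesian case) or the kernel is $C^2$ (frequentist case).
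Indeed, a locally Lipschitz map is Lipschitz on a compact set.
In the first case, apply this to $f$ and take $M$ to be a median of its Lipschitz constant.
In the second, apply it to $x\mapsto k(x,\cdot)\in\cH_k$.

\section{Proofs for Section~\ref{sec:problem}}
\label{app:problem}

\subsection{Proof of Lemma~\ref{lem:projection}}

Let $\langle\cdot,\cdot\rangle$ be the bilinear form associated with $\|\cdot\|$.
The labels have Gram matrix $A_T$.
For a linear form $Z$, put $c=(\langle Z,y_i\rangle)_{i\le T}$.
Expanding the square gives
\begin{equation*}
\|Z-c^\top A_T^{-1}\boldsymbol y_T\|^2=\|Z\|^2-c^\top A_T^{-1}c\le\|Z\|^2.
\end{equation*}
For $Z=f(x)$, we have $c=\boldsymbol k_T(x)$, and the equality is the first claim.
For $Z=f(x)-f(z)$, the inequality is the second. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Under Assumption~\ref{as:B}, $Z\sim\cN(0,\|Z\|^2)$, so $\Pr(|Z|>s\|Z\|)\le e^{-s^2/2}$ for all $s\ge0$.

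Under Assumption~\ref{as:F}, put $g=\sum_lu_lk(z_l,\cdot)$. Then
\begin{equation*}
Z=\langle f,g\rangle_{\cH_k}+\sum_iw_i\epsilon_i,
\qquad
\|Z\|^2=\|g\|_{\cH_k}^2+\sigma^2\|w\|_2^2.
\end{equation*}
The first term of $Z$ is at most $B\|Z\|$ in absolute value.
By independence, the second is sub-Gaussian with parameter $R\|w\|_2\le\frac R\sigma\|Z\|$.
By the Chernoff bound, its absolute value exceeds $\frac R\sigma\|Z\|\sqrt{2\log(2/q)}$ with probability at most $q$. \qed

\subsection{Proof of Lemma~\ref{lem:continuous}}

Partition $[0,r]^d$ into $n^d$ equal cubes, partition each of these in the same way, and so on.
Level $j\ge1$ has $n^{dj}$ cubes of $\ell_1$ diameter $drn^{-j}$.
By \eqref{eq:smooth} and the choice of $n$,
\begin{equation}\label{eq:cell}
\rho(x,z)\le2^{1-j}L/T\quad\text{whenever $x,z\in\cX$ lie in the same level-$j$ cube.}
\end{equation}
Choose a point of $\cX$ in each cube that meets $\cX$, and let $[x]_j$ be the point chosen in the level-$j$ cube of $x$.
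Set
\begin{equation*}
Z_1(x)=\Delta([x]_1),\qquad Z_j(x)=\Delta([x]_j)-\Delta([x]_{j-1})\quad(j\ge2).
\end{equation*}
By \eqref{eq:smooth}, $f$ and the functions $k(\cdot,x_i)$ are continuous.
Hence so is $\Delta$, and $\Delta(x)=\sum_{j\ge1}Z_j(x)$.
Lemma~\ref{lem:projection}, \eqref{eq:cell}, and the triangle inequality give
\begin{equation*}
\|Z_1(x)\|\le\sigma_T(x)+L/T,\qquad\|Z_j(x)\|\le2^{2-j}L/T\quad(j\ge2).
\end{equation*}

The form $Z_j(x)$ depends only on the level-$j$ cube of $x$, so level $j$ contributes at most $n^{dj}$ forms.
Apply Lemma~\ref{lem:tail} to each of them with failure probability $q^j$.
The total failure probability is at most $\sum_{j\ge1}(n^dq)^j=\sum_{j\ge1}(\delta/2)^j\le\delta$.
Both formulas for $\beta$ satisfy $\beta(q^j)^{1/2}\le j\beta(q)^{1/2}$.
Thus, outside the failure event, every $x\in\cX$ satisfies
\begin{equation*}
|\Delta(x)|\le\beta(q)^{1/2}\sum_{j\ge1}j\,\|Z_j(x)\|
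\le\beta(q)^{1/2}\Bigl(\sigma_T(x)+\frac LT+\frac LT\sum_{j\ge2}j\,2^{2-j}\Bigr).
\end{equation*}
The last series equals $6$, which proves \eqref{eq:uniform}.
Squaring gives $\Delta^2\le\beta(q)(2\sigma_T^2+98L^2/T^2)$ on $\cX$, and integrating against each $p\in\cP$ gives the bound on $E_T$. \qed

\section{Proofs for Section~\ref{sec:methods}}
\label{app:methods}

Put $s_t=\sigma_{t-1}^2(x_t)\in[0,1]$.
The Schur complement of $A_{t-1}$ in $A_t$ is $\sigma^2+s_t$.
Since $1+us\ge(1+u)^s$ for $u\ge0$ and $s\in[0,1]$, every input sequence satisfies
\begin{equation}\label{eq:budget}
e^{2\gamma_T}\ge\prod_{t=1}^T(1+\sigma^{-2}s_t)\ge(1+\sigma^{-2})^{\sum_ts_t},
\qquad\text{and hence}\qquad
\sum_{t=1}^Ts_t\le C_1\gamma_T.
\end{equation}
Also, $V_t$ is nonincreasing in $t$ because $\sigma_t^2$ is.

\subsection{Proof of Theorem~\ref{th:random}}

Given $x_1,\dots,x_{t-1}$, the variable $s_t$ has mean $V_{t-1}$.
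Since $e^{-s}\le1-s/2$ on $[0,1]$,
\begin{equation*}
\EE[e^{-s_t}\mid x_1,\dots,x_{t-1}]\le1-V_{t-1}/2\le e^{-V_{t-1}/2}.
\end{equation*}
Using monotonicity and \eqref{eq:budget}, and then conditioning successively, we obtain
\begin{equation*}
\EE\exp\bigl(TV_T/2-C_1\gamma_T\bigr)\le\EE\prod_{t=1}^Te^{V_{t-1}/2-s_t}\le1.
\end{equation*}
By Markov's inequality, $TV_T/2-C_1\gamma_T\le\log(1/\delta)$ with probability at least $1-\delta$. \qed

\subsection{Proof of Theorem~\ref{th:greedy}}

The constraint in \eqref{eq:greedy} gives $s_t\ge V_{t-1}\ge V_T$ for every $t\le T$.
Thus \eqref{eq:budget} yields $TV_T\le C_1\gamma_T$. \qed

\end{document}
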